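\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand*{\P}{\mathbb{P}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{SLDP by a Single Shift: A Short Privacy Proof\\ for Density-Adaptive Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kroshnin and Suvorikova introduced Semi-Local Differential Privacy (SLDP), together with an interactive partitioning protocol whose privacy cost is independent of its depth. We give a short, self-contained proof of this guarantee. Outside one event of probability at most $\delta$, moving a user within their privacy region is exactly undone by shifting two noise coordinates. Only Markov's inequality and the triangle inequality are then needed. One constant in the original theorem has to be corrected: Laplace noise of the printed scale $1/\varepsilon$ gives $(2\varepsilon,\delta)$-SLDP, and scale $2/\varepsilon$ gives $(\varepsilon,\delta)$-SLDP. We also show that the uncorrected claim holds, for a suitable splitting threshold, exactly when $\delta>1-(1+\varepsilon/4)e^{-\varepsilon/2}$.
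\end{abstract}

\section{Introduction}
Private analysis of spatial data often starts from a grid that is fine where users are numerous and coarse elsewhere. Under Differential Privacy (DP) \cite{dmns}, a trusted curator can grow such a grid without paying for its depth \cite{privtree}. When the users randomize their own answers, the usual accounting charges them for every round of refinement.

Kroshnin and Suvorikova \cite{sldp} avoid this charge by asking only that each user be hidden within a data-dependent cell. Their main result \cite[Theorem~4.1]{sldp} bounds the privacy loss of the whole transcript of their protocol. Its proof, the only one we know of, sorts transcripts by the round in which a given user stops. It treats three ranges of that round separately and controls the rest of the interaction through nested conditional expectations. The failure probability rests on a Bernstein inequality imported from a study of unbounded matrix martingales \cite{bernstein}.

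This suggests a question: \emph{can the guarantee be proved without following the distribution of the transcript through time?} It can. Once all the noise is drawn in advance, the protocol is a deterministic map, and privacy follows from one identity for that map. This note contains the following.

\begin{itemize}
\item \textbf{A proof by one shift.} Theorem~\ref{thm:main} covers every hierarchy, depth, dataset and measurable set of transcripts. Its proof uses no stopping times and no conditioning.

\item \textbf{No imported concentration result.} The only tail estimate required, Lemma~\ref{lem:tail}, is proved in three lines. It also supplies the threshold parameter $x(\delta)=2\log(1/\delta)$, which is left unspecified in \cite{sldp}.

\item \textbf{A necessary correction.} Read literally, \cite[Theorem~4.1]{sldp} is false (Example~\ref{ex:scale}), because a user who moves changes two membership indicators. We prove its inequality for all $\varepsilon$ and $\delta$ when the algorithms of \cite{sldp} are run with input $\varepsilon/2$. With input $\varepsilon$, we prove it for every pair $(\varepsilon,\delta)$ for which it can hold in general (Proposition~\ref{prop:printed}).
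\end{itemize}

\paragraph{Organization of the paper.} Section~\ref{sec:background} recalls the standard tools, and Section~\ref{sec:methodology} describes the protocol. Section~\ref{sec:theory} contains the proof. Section~\ref{sec:calibration} and the appendix justify the constants and are not used in that proof.

\section{Background}
\label{sec:background}
A dataset $\X=(X_1,\dots,X_N)$ lists the features of $N$ users in a measurable space $\mathcal{X}$. We write $\mathrm{Lap}(0,b)$ for the law with density $\frac{1}{2b}e^{-|z|/b}$. Its use in privacy rests on the following observation \cite{dmns}.

\begin{example}[Shifting Laplace noise]
Let $\xi$ be a finite vector of independent $\mathrm{Lap}(0,b)$ variables, and let $v$ be a fixed vector. The density $p(z)\propto e^{-\|z\|_1/b}$ of $\xi$ satisfies $p(z-v)\le e^{\|v\|_1/b}p(z)$ by the triangle inequality. Integrating over a Borel set $G$ gives
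\begin{equation}
\label{eq:shift}
\P\{\xi+v\in G\}\le e^{\|v\|_1/b}\,\P\{\xi\in G\}.
\end{equation}
\end{example}

Two distinct one-hot vectors are at $\ell_1$-distance $2$. This is why local histogram protocols use the scale $2/\varepsilon$ \cite{wang}.

Shifting the noise until neighboring inputs give the same output is known as \emph{randomness alignment} \cite{lightdp,freegap}. Charging to $\delta$ the event that a noisy test passes by mistake is the principle behind propose-test-release \cite{ptr}. It is formalized as \emph{up-to-bad} reasoning in \cite[Section~4]{couplings}. Drawing noise even for unvisited nodes is also a known device for tree mechanisms; see, e.g., \cite{pruned,betweencut}.

We claim none of these techniques as new. Likewise, the insight that only the query made at the user's own privacy region costs anything belongs to \cite{sldp}. Our contribution is to express that insight as a single alignment.

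\section{Methodology}
\label{sec:methodology}
We work in the setting of \cite[Section~3]{sldp}. A partitioning scheme $\mathcal{P}$ is a fixed rooted tree of measurable cells. Its root is $\mathcal{X}$, and every non-terminal cell is the disjoint union of its finitely many children. Put $n(F):=\#\{j:X_j\in F\}$ and fix an integer $k\ge1$.

Start at the root, and keep replacing a non-terminal cell by its children whenever each of them holds at least $k$ users. The result is the canonical partition $\mathcal{F}^*(\X)$. Its cell containing $X_i$ is the privacy region $U_i^*(\X)$. Thus a privacy region either is terminal or has a child $L$ with $n(L)<k$.

\begin{definition}[Local neighbors \cite{sldp}]
A dataset $\X'$ is a local neighbor of $\X$ if, for some $i$, we have $X_i'\in U_i^*(\X)$ and $X_j'=X_j$ for all $j\ne i$.
\end{definition}

\subsection{Discovery of Privacy Regions}
The server estimates $\mathcal{F}^*(\X)$ from noisy reports sent over a public channel, so all of the communication has to be protected.

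\begin{definition}[SLDP \cite{sldp}]
A protocol with transcript $O(\X)$ is $(\varepsilon,\delta)$-SLDP if
\[
\P\{O(\X)\in S\}\le e^{\varepsilon}\,\P\{O(\X')\in S\}+\delta
\]
for every $\X$, every local neighbor $\X'$ of $\X$, and every measurable $S$.
\end{definition}

Algorithm~\ref{alg} combines the client and server procedures of \cite[Algorithms~1 and~2]{sldp}. We write $b$ for their noise scale $1/\varepsilon$ and $x$ for their parameter $x(\delta)$. Their safety margin is then
\[
\Delta(n):=b\bigl(\sqrt{2nx}+6x\bigr).
\]
The parameter $Q$ is the population that the server tries to certify in each child. In the description given in \cite{sldp} this population is $k$, and we allow any $Q\ge k$.

\begin{algorithm}[ht]
\caption{The protocol of Kroshnin and Suvorikova}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Parameters:} $\mathcal{P}$, $Q$, $b>0$, $x>0$. Initially only the root is active.
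\FOR{each active non-terminal cell $F$, one level of $\mathcal{P}$ per round}
\STATE Every user $j$ with $X_j\in F$ reports $Y_{j,C}:=\I\{X_j\in C\}+\xi_{j,C}$ for each child $C$ of $F$, with fresh noise $\xi_{j,C}\sim\mathrm{Lap}(0,b)$.
\STATE The server obtains $n(F)$ by counting the senders.
\IF{$\sum_{j:X_j\in F}Y_{j,C}\ge Q+\Delta(n(F))$ for every child $C$ of $F$}
\STATE Split $F$, that is, activate its children.
\ENDIF
\ENDFOR
\STATE {\bfseries Output:} the partition $\hat{\mathcal{F}}(\X)$ into activated cells that were not split.
\end{algorithmic}
\end{algorithm}

The transcript is the list of all labeled reports $(j,C,Y_{j,C})$. It shows who answered which query, and it determines the server's broadcasts and output.

The protocol in \cite{sldp} also has a limit on the number of rounds. We account for it by cutting $\mathcal{P}$ at the last level about which the server can ask. This leaves the transcript unchanged and can only enlarge the privacy regions. Hence we may assume that $\mathcal{P}$ is finite.

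Each variable $\xi_{j,C}$ is used at most once. We may therefore draw the whole array $\xi=(\xi_{j,C})$, for all users and all cells, before the protocol starts. The transcript is then a deterministic measurable function of the noise, which we denote by $O(\X,\xi)$.

\section{Theoretical analysis}
\label{sec:theory}
We first bound the chance that noise alone reaches the margin. For independent $\mathrm{Lap}(0,b)$ variables $\xi_1,\xi_2,\dots$, let
\[
\beta(x):=\sup_{n\ge1}\P\{\xi_1+\dots+\xi_n\ge\Delta(n)\}.
\]

\begin{lemma}
\label{lem:tail}
For every $x>0$ we have $\beta(x)\le e^{-x/2}$.
\end{lemma}
\begin{proof}
By scaling, let $b=1$. Put $\lambda:=\sqrt{x/(2n+x)}$. Then $\E e^{\lambda\xi_1}=(1-\lambda^2)^{-1}=1+\frac{x}{2n}$ and $\Delta(n)\ge\sqrt{2nx+x^2}=x/\lambda$. Markov's inequality for $e^{\lambda(\xi_1+\dots+\xi_n)}$ (Chernoff's method) gives
\[
\P\{\xi_1+\dots+\xi_n\ge\Delta(n)\}\le e^{-x}\Bigl(1+\frac{x}{2n}\Bigr)^n\le e^{-x/2}.\qedhere
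\]
\end{proof}

\begin{theorem}[The protocol is SLDP]
\label{thm:main}
For every scheme $\mathcal{P}$ and every $Q\ge k$, Algorithm~\ref{alg} is $(2/b,\beta(x))$-SLDP. In particular, for all $\varepsilon>0$ and $\delta\in(0,1)$, it is $(\varepsilon,\delta)$-SLDP when $b=2/\varepsilon$ and $x\ge2\log(1/\delta)$.
\end{theorem}
\begin{proof}
Let $\X'$ arise from $\X$ by moving user $i$ within $U:=U_i^*(\X)$. All counts $n(\cdot)$ refer to $\X$. If $U$ is terminal, then $X_i$ and $X_i'$ lie in the same cells, and $O(\X,\xi)=O(\X',\xi)$. Otherwise fix a child $L$ of $U$ with $n(L)<k$, and define
\[
E:=\Bigl\{\sum_{j:X_j\in U}\xi_{j,L}\ge\Delta(n(U))\Bigr\},
\qquad
v_{i,C}:=\I\{X_i\in C\}-\I\{X_i'\in C\}\quad\text{for children $C$ of $U$},
\]
with all other entries of $v$ equal to zero. None of $U$, $L$, $v$ depends on the noise, so $\P(E)\le\beta(x)$. Also $\|v\|_1\le2$. We claim that
\begin{equation}
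\label{eq:key}
O(\X,\xi)=O(\X',\xi+v)\qquad\text{outside }E.
\end{equation}

Outside $E$, the noisy count of $L$ in the run on $(\X,\xi)$ is below $Q+\Delta(n(U))$ if it is requested at all. So this run activates no cell strictly below $U$. Any cell $F$ that it does activate therefore contains $U$ or is disjoint from $U$, and holds the same users in both datasets. These users have the same reports on the children of $F$ in both runs. For $F=U$ this is the definition of $v$, and for $F\ne U$ neither the indicators nor the noise have changed. Both runs start at the root, and equal reports lead to equal decisions. Hence the runs agree in every round, which proves \eqref{eq:key}.

Now apply \eqref{eq:key}, and then \eqref{eq:shift} with $G=\{z:O(\X',z)\in S\}$:
\begin{equation}
\label{eq:conclusion}
\P\{O(\X,\xi)\in S\}
\le\P\{O(\X',\xi+v)\in S\}+\beta(x)
\le e^{2/b}\,\P\{O(\X',\xi)\in S\}+\beta(x).
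\end{equation}
The last assertion of the theorem follows from Lemma~\ref{lem:tail}.
\end{proof}

\begin{remark}
If only the partition $\hat{\mathcal{F}}$ is observed, no shift is needed. Under $\X'$ the cell $L$ holds at most $k\le Q$ users. So, outside $E$, neither the run on $(\X,\xi)$ nor the run on $(\X',\xi)$ splits $U$, and all their other tests coincide. The laws of $\hat{\mathcal{F}}(\X)$ and $\hat{\mathcal{F}}(\X')$ are thus within $\beta(x)$ in total variation, for every $b$. The factor $2$ in the noise scale concerns the transcript only.
\end{remark}

\section{Calibration}
\label{sec:calibration}
We now explain why the constants differ from those printed in \cite{sldp}. The discussion concerns the pseudocode there, and makes no claim about the accompanying software. In both examples, $\mathcal{P}$ is a planar quadtree of depth at least two, and $A\ne B$ are children of its root.

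\subsection{Noise scale}
Step (a) in the proof of \cite[Theorem~4.1]{sldp} takes one round with $b=1/\varepsilon$ to be $\varepsilon$-DP. Such a round is only $2\varepsilon$-DP, and the difference affects the statement itself.

\begin{example}[Failure at scale $1/\varepsilon$]
\label{ex:scale}
Let $b=1/\varepsilon$, and let $\X$ place all users in $A$, so that every privacy region is $\mathcal{X}$. Obtain a local neighbor $\X'$ by moving user $1$ to $B$. The first-round event $\{Y_{1,A}\ge1,\ Y_{1,B}\le0\}$ has probability $1/4$ under $\X$ and $e^{-2\varepsilon}/4$ under $\X'$. Whatever $Q$ and $x$ are, $(\eta,\delta)$-SLDP therefore requires
\[
\delta\ge\tfrac14\bigl(1-e^{\eta-2\varepsilon}\bigr).
\]
For $\eta=\varepsilon=1$ the right side exceeds $0.15$, whereas the experiments in \cite{sldp} use $\delta=0.05$. Letting $\delta\to0$ shows that the constant $2/b$ in Theorem~\ref{thm:main} cannot be lowered.
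\end{example}

The identity \eqref{eq:key} also yields the range in which the printed claim is valid. Put
\[
h(\varepsilon):=1-(1+\varepsilon/4)\,e^{-\varepsilon/2},
\]
so that, for instance, $h(1)\approx0.24$. The following statement is proved in Appendix~\ref{appx}.

\begin{proposition}[The printed scale]
\label{prop:printed}
Let $b=1/\varepsilon$ and $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\delta>h(\varepsilon)$, then Algorithm~\ref{alg} is $(\varepsilon,\delta)$-SLDP for every $\mathcal{P}$, every $Q\ge k$ and every $x\ge2\log\frac{1}{\delta-h(\varepsilon)}$.
\item[(ii)] If $\delta\le h(\varepsilon)$, then on a quadtree of depth at least two it is not $(\varepsilon,\delta)$-SLDP for any $Q$ and $x$.
\end{enumerate}
\end{proposition}

\subsection{Splitting threshold}
The failure probability $e^{-x}$ stated in \cite[Lemma~4.1]{sldp} suggests taking $x=\log(1/\delta)$. This is too small in general.

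\begin{example}[Sharpness of $2\log(1/\delta)$]
Fix $b$, $Q$ and $x$. Let $\X$ leave $B$ empty and place $m$ users in each of the other three children of the root, with user $1$ in $A$. Obtain a local neighbor $\X'$ by moving user $1$ to $B$. Under $\X'$, user $1$ never reports on the children of $A$. Under $\X$, this happens whenever the root is split.

Let $N=3m\to\infty$. The noise in each first-round count has variance $2Nb^2$, and $(Q+\Delta(N))/(b\sqrt{2N})\to\sqrt{x}$. So the three populated children pass the test with probability tending to $1$. By the central limit theorem, $B$ passes with probability tending to $1-\Phi(\sqrt{x})$, where $\Phi$ is the standard normal distribution function. Hence $(\eta,\delta)$-SLDP for all $N$, with any finite $\eta$, requires
\[
\delta\ge1-\Phi(\sqrt{x}).
\]
This forces $x\ge(2-o(1))\log(1/\delta)$ as $\delta\to0$. Already for $\delta=0.01$ and $x=\log(1/\delta)$, the right side exceeds $0.015$.
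\end{example}

\appendix
\section{Calibration: proof of Proposition~\ref{prop:printed}}
\label{appx}
We replace \eqref{eq:shift} by an exact computation of the kind that is standard in privacy-loss accounting; see, e.g., \cite{gopi}. Let $b=1/\varepsilon$. Let $v$ equal $+1$ in a coordinate labeled $A$, equal $-1$ in a coordinate labeled $B$, and vanish elsewhere. We claim that
\begin{equation}
\label{eq:exact}
\max_G\bigl(\P\{\xi+v\in G\}-e^{\varepsilon}\,\P\{\xi\in G\}\bigr)=h(\varepsilon).
\end{equation}
With $p$ the density of $\xi$, the maximum is attained at
\[
G_0:=\{z:p(z-v)>e^{\varepsilon}p(z)\}=\{z:|z_A|-|z_A-1|+|z_B|-|z_B+1|>1\},
\]
and it equals $\E\bigl(1-e^{\varepsilon}p(\xi+v)/p(\xi)\bigr)_+$. Here
\[
\frac{p(\xi+v)}{p(\xi)}=e^{2W-2\varepsilon},
\qquad
W:=\varepsilon\min\{(-\xi_A)_+,1\}+\varepsilon\min\{(\xi_B)_+,1\}.
\]
The two summands of $W$ are independent. Each has mass $1/2$ at $0$ and density $e^{-w}/2$ on $(0,\varepsilon)$. So $W$ has mass $1/4$ at $0$ and density $(2+w)e^{-w}/4$ on $(0,\varepsilon)$, and
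\begin{align*}
\E\bigl(1-e^{2W-\varepsilon}\bigr)_+
&=\frac{1-e^{-\varepsilon}}{4}+\frac14\int_0^{\varepsilon/2}(2+w)\bigl(e^{-w}-e^{w-\varepsilon}\bigr)\,dw\\
&=\frac{1-e^{-\varepsilon}}{4}-\frac14\Bigl[(3+w)e^{-w}+(1+w)e^{w-\varepsilon}\Bigr]_0^{\varepsilon/2}
=h(\varepsilon).
\end{align*}
This proves \eqref{eq:exact}.

\paragraph{Part (i).} In the proof of Theorem~\ref{thm:main}, the shift $v$ is either zero or of the above form. Using \eqref{eq:exact} in the second step of \eqref{eq:conclusion} gives $(\varepsilon,h(\varepsilon)+\beta(x))$-SLDP. By Lemma~\ref{lem:tail}, $\beta(x)\le\delta-h(\varepsilon)$.

\paragraph{Part (ii).} Take $\X$ and $\X'$ from Example~\ref{ex:scale}, and regard $G_0$ as a subset of the $(z_A,z_B)$-plane. The pair $(Y_{1,A},Y_{1,B}-1)$ equals $(\xi_{1,A}+1,\xi_{1,B}-1)$ under $\X$ and $(\xi_{1,A},\xi_{1,B})$ under $\X'$. Let $S_0$ be the set of transcripts in which this pair lies in $G_0$. Then
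\[
\P\{O(\X)\in S_0\}-e^{\varepsilon}\,\P\{O(\X')\in S_0\}=h(\varepsilon).
\]
Let $S_1$ be the set of transcripts in which user $1$ reports on the children of $A$. It has probability zero under $\X'$. Under $\X$, with positive probability, all first-round reports exceed $\max\{1,Q+\Delta(N)\}$. In that case the root is split and the pair lies outside $G_0$, so the transcript belongs to $S_1\setminus S_0$. Replacing $S_0$ by $S_0\cup S_1$ therefore makes the difference above strictly larger than $h(\varepsilon)\ge\delta$. \qed

\end{document}
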